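\documentclass{article}

\usepackage{mathtools, amssymb, amsthm}
\usepackage[letterpaper]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\setenumerate{label = (\alph*)}

\newcommand*{\R}{\mathbb{R}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\bbP}{\mathbb{P}}
\newcommand*{\one}{\mathbf{1}}
\newcommand*{\calE}{\mathcal{E}}
\newcommand*{\calF}{\mathcal{F}}
\newcommand*{\calG}{\mathcal{G}}
\newcommand*{\calK}{\mathcal{K}}
\newcommand*{\frg}{\mathfrak{g}}
\newcommand*{\frn}{\mathfrak{n}}
\newcommand*{\frm}{\mathfrak{m}}
\newcommand*{\sfC}{\mathsf{C}}
\newcommand*{\sfK}{\mathsf{K}}
\newcommand*{\sfN}{\mathsf{N}}
\newcommand*{\tran}{^{\mathsf{t}}}
\newcommand*{\inv}{^{-1}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\rmd}{\mathrm{d}}
\newcommand*{\whW}{\widehat{W}}
\newcommand*{\whP}{\widehat{P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
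\DeclareMathOperator{\supp}{supp}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}[lemma]{Assumption}

\title{Symmetry Restoration in Noisy Optimization: How Factorized Predictors with Random Data Weights Forget their Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study gradient descent with randomly weighted data points in models with a continuous symmetry. If the weights have a continuous component, the gradient noise is non-degenerate, and the step-sizes decay slowly, we show that a bounded trajectory cannot break the symmetry: its long-run empirical distributions are invariant. This requires neither convexity nor convergence to a stable orbit or stationary distribution. We then turn to two-layer linear networks, for which Clara and Mash'al conjectured that a weighted estimator of minimal nuclear norm governs the dynamics. For targets of full rank at least two and small step-sizes, we prove that the running average of the predictor converges to this estimator with high probability, from almost every initialization of any size, and give a non-asymptotic error bound. The statement is false without noise, and false for a single layer. Step-sizes of order $k^{-\gamma}$ suffice for $0 < \gamma < 1/6$, and for $\gamma < 1/4$ at minimal width, whereas the conclusion can fail for $\gamma > 1/3$.
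\end{abstract}

\section{Introduction}

An over-parametrized model has many empirical risk minimizers, and the one returned by gradient descent depends on the starting point. In linear regression this dependence is rigid, because the component of the initialization orthogonal to the data is never updated. Clara and Mash'al \cite{CM25} study this model when the data points receive fresh random weights in each iteration, a scheme that includes stochastic gradient descent (SGD). Assuming that the orthogonal component is zero, they show that the mean of the iterates converges to the minimum-norm weighted least squares estimator. For two-layer linear networks, they conjecture that a weighted estimator of minimal nuclear norm takes over this role. They also point out two obstacles to a proof: the second moments lose their affine structure, and stationary distributions need not be unique.

At first sight, the conjecture needs a similar assumption on the initialization. Split the first layer as $[U, U_0]$, where $U_0$ acts on the orthogonal complement of the data, and write $V\tran$ for the second layer. After $k$ iterations, the network computes the linear map
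\begin{align}
  \label{eq::pred}
  P_k = \big[V_k\tran U_k,\ V_k\tran U_0\big].
\end{align}
The block $U_0$ receives no gradient, and $V_k$ cannot shrink to zero while a bounded network fits the data. The second block of \eqref{eq::pred} therefore need not become small, although it vanishes for the estimator of minimal nuclear norm.

We show that random weights remove this block on average. The losses are unchanged when $U$ and $V$ are rotated together, and the noise spreads a single trajectory evenly over such rotations. Since $U_0$ stays in place, $V_k\tran U_0$ averages to zero. This proves the conjecture, read as a statement about the long-run mean of the predictor, from almost every initialization (Theorem \ref{thm::main}). The mechanism is not tied to the squared loss or to linear networks. We establish it for every smooth model with a compact symmetry group under a spanning condition (Theorem \ref{thm::general}), and for factorized models of every width, where that condition can fail (Theorem \ref{thm::factor}).

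The difficulty is that little is known about the dynamics modulo the symmetry. They may be unstable, so an approximation error of any size may be amplified long before a rotation builds up. Our argument uses no approximating process. We show that the exact law of a bounded number of iterations contains a small rotation with a random sign, which has no influence on the rest of the dynamics. This step needs a continuous component in the weights. Mini-batch SGD has one as soon as its step-sizes are multiplied by random factors, however close to $1$.

Section \ref{sec::setting} introduces the model and reviews the noiseless case. Section \ref{sec::results} contains the main results, and Section \ref{sec::specific} verifies their assumptions for concrete weightings. Section \ref{sec::disc} discusses what remains open. All proofs are collected in the appendices.

\subsection{Related Work}

A bias of factorized gradient descent towards small nuclear norm was proposed in \cite{GWB17} for vanishing initializations; for general linear measurements it can fail \cite{LLL21}. Gradient flow and SGD for linear networks are analyzed in \cite{BRTW22, NBRT26}. The block $V\tran U_0$ appears in \cite{MTVM21}, where it is controlled through a large width and a suitably scaled random initialization. Our results need neither. How long deep networks remember their initialization is examined in \cite{DBD26}.

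Near a manifold of minimizers, SGD with step-size $\alpha$ follows a slow flow for times of order $\alpha^{-2}$ \cite{Kat91, LWA22, SSP24}, and the noise tends to balance the factors \cite{ZWLW24}. St\'ephanovitch and Stromme \cite{SS26} use this flow to show that added label noise overcomes a large initialization in Gaussian matrix sensing. There the measurements probe every input direction, so there is no frozen block. Closest to our mechanism is the work of Pashakhanloo and Koulakov \cite{PK23}. For a linear auto-encoder with weight decay, they use a diffusion approximation near an orbit of minimizers to compute a rotational diffusion coefficient of order $\alpha^3$. We treat the discrete algorithm on an infinite horizon, without assuming that it approaches an orbit, and identify the resulting estimator. Large deviation results such as \cite{AIMM24} compare different components of the critical set, whereas we study how mass spreads within one.

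The absence of continuous symmetry breaking recalls the Mermin--Wagner theorem \cite{MW66}. We borrow the splitting of a Markov kernel from \cite{Num78}, the use of random times to produce densities from \cite{BH12}, and the passage to a nilpotent group from \cite{RS76}.

\subsection{Notation}

We write $A\tran$, $A^+$, $\ran(A)$, and $\sigma_j(A)$ for the transpose, pseudo-inverse, column space, and $j$-th largest singular value of a matrix. Norms and inner products are Euclidean, hence Frobenius for matrices, unless marked as operator norms. The derivative of $f$ in direction $v$ is $\partial f[v]$. For a subspace $E \subset \R^h$, the group $\mathrm{SO}(E)$ consists of the rotations fixing $E^\perp$ pointwise. The image of a measure $\mu$ under a map $g$ is $g_* \mu$, and inequalities between measures hold set-wise. Positive constants $c$ and $C$ may change from line to line.

\section{Estimating Factorized Predictors with Gradient Descent}
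\label{sec::setting}

Consider $n$ data points in $\R^d$ that span a subspace of dimension $r$. We choose orthonormal coordinates in which this subspace is $\R^r \times \{0\}$, and collect the points $x_i \in \R^r$ and labels $y_i \in \R^p$ in the columns of $X$ and $Y$. The network has width $h$, first layer $[U, U_0]$ with $U \in \R^{h \times r}$, and second layer $V\tran$ with $V \in \R^{h \times p}$. We set
\begin{align*}
  \Theta = [U, V], \qquad W = V\tran U, \qquad s = r + p, \qquad \varrho = \min\{p, r\}.
\end{align*}
As in Section 5 of \cite{CM25}, a random diagonal matrix $D$ defines the weighted loss $\tfrac12 \norm{(Y - W X) D}^2$. We take $M_2 = \E[D^2]$ to be non-singular. Up to an additive constant, the expected loss equals
\begin{align}
  \label{eq::loss}
  L = \tfrac12 \Tr\big((W - \whW) H (W - \whW)\tran\big), \qquad H = X M_2 X\tran, \qquad \whW = Y M_2 X\tran H\inv.
\end{align}
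Its minimizers among all linear predictors are the matrices $[\whW, S]$, with nuclear norm $\Tr\big((\whW \whW\tran + S S\tran)^{1/2}\big)$. The weighted least squares estimator of minimal nuclear norm is therefore
\begin{align*}
  \whP = \big[\whW, 0\big].
\end{align*}
In this model it also has minimal Frobenius norm, and each of its rows is the estimator studied in \cite{CM25}.

\subsection{The Noiseless Dynamics}

Without noise, the network fits the data but retains its initialization. The convergence statement below is standard, see \cite{BRTW22}.

\begin{lemma}
  \label{lem::flow}
  Let $h \geq \varrho$. For Lebesgue almost every initialization, the gradient flow of $L$ converges to a point with $W = \whW$. If $d > r$ and $\whW \neq 0$, then for almost every initialization the limiting predictor differs from $\whP$.
\end{lemma}

\subsection{Random Weighting in General and Factorized Models}

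Let $\ell_1, \ldots, \ell_n$ be smooth losses on $\R^N$, and put $Z_B = - \sum_i B_{ii} \nabla \ell_i$ for a diagonal matrix $B$. With independent copies $D_k$ of $D$, randomly weighted gradient descent is the recursion
\begin{align}
  \label{eq::general}
  \theta_{k + 1} = \theta_k + \alpha_k Z_{D_k^2}(\theta_k), \qquad \alpha_k = \alpha k^{-\gamma}, \qquad \alpha > 0, \quad 0 \leq \gamma < 1.
\end{align}

We call the model \emph{factorized} if $\theta = \Theta$ and each $\ell_i$ is a smooth function of $W = V\tran U$. Besides the squared loss, this includes the training of a low-rank adapter inside any frozen smooth network. Writing $G_B(W) = - \sum_i B_{ii} \nabla_W \ell_i(W)$, the recursion becomes a product of matrices,
\begin{align}
  \label{eq::product}
  \Theta_{k + 1} = \Theta_k \big(I + \alpha_k A(G_k)\big), \qquad A(G) = \begin{bmatrix} 0 & G\tran \\ G & 0 \end{bmatrix}, \qquad G_k = G_{D_k^2}(W_k).
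\end{align}
It commutes with $\Theta \mapsto O \Theta$ for every orthogonal $O \in \R^{h \times h}$.

\section{Long-Run Analysis for Generic Random Weightings}
\label{sec::results}

The following assumption is in force throughout this section.

\begin{assumption}
  \label{ass::weights}
  \begin{enumerate}
    \item The distribution of $D$ has compact support.
    \item The law of $D^2$ dominates a positive multiple of the law of $t B$. Here $t$ is uniform on a compact interval $\mathcal{I} \subset (0, \infty)$ of positive length, and $B$ is an independent random diagonal matrix, with support $\mathcal{B}$.
  \end{enumerate}
\end{assumption}

\subsection{Restoration of Symmetries}

We call $\theta \in \R^N$ a \emph{spanning point} if the vectors
\begin{align}
  \label{eq::span}
  Z_B, \qquad \partial Z_B[Z_B], \qquad \partial Z_B[Z_{B'}] - \partial Z_{B'}[Z_B], \qquad B, B' \in \mathcal{B},
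\end{align}
evaluated at $\theta$, span $\R^N$. The gradients are orthogonal to the orbits of any symmetry, so the second-order terms are essential. Let $\mu_k$ denote the empirical distribution of $\theta_1, \ldots, \theta_k$.

\begin{theorem}
  \label{thm::general}
  Suppose each $\ell_i$ is invariant under a compact connected group $\calG$ of orthogonal matrices. Let $0 < \gamma < 1/4$, with $\alpha$ and $\theta_1$ arbitrary. Almost surely on the event that the iterates are bounded and all their limit points are spanning, every weak limit point of $\mu_k$ is $\calG$-invariant.
\end{theorem}

On this event, the iterates can only converge to a fixed point of $\calG$. The theorem does not cover wide factorized models. By \eqref{eq::product}, the column space of $\Theta_k$ never grows, so a point of rank below $h$ is never spanning. For these models we use a condition on $W$ alone. We call $W$ \emph{rich} if, as $B$ ranges over $\mathcal{B}$,
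\begin{enumerate}[label = (\roman*)]
  \item the matrices $G = G_B(W)$ span $\R^{p \times r}$, and
  \item the pairs $(G\tran G, G G\tran)$ span all pairs of symmetric matrices with equal traces.
\end{enumerate}
Both the spanning points and the rich matrices form open sets.

\begin{theorem}
  \label{thm::factor}
  Consider a factorized model with $p \geq 2$. Let $0 < \gamma < 1/6$, with $h$, $\alpha$, and $\Theta_1$ arbitrary. Almost surely on the event that $\Theta_k$ is bounded and all limit points of $W_k$ are rich, the following hold:
  \begin{enumerate}
    \item Let $\mu$ be a weak limit point of $\mu_k$. If $\Theta \sim \mu$ and, given $\Theta$, the matrix $O$ is Haar distributed on $\mathrm{SO}(\ran(V))$, then $O \Theta \sim \mu$.
    \item If all limit points of $W_k$ have rank at least $2$, then $k\inv \sum_{j \leq k} V_j \to 0$.
  \end{enumerate}
  On the part of this event where all limit points of $W_k$ have rank $h$, it suffices that $0 < \gamma < 1/4$.
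\end{theorem}

The exponents arise as follows. With a probability bounded away from zero, a block of iterations contains an independent rotation of size $\alpha_k^2$, or $\alpha_k^3$ in a wide model. These rotations accumulate like a random walk with variance $\sum_k \alpha_k^4$, respectively $\sum_k \alpha_k^6$. Lemma \ref{lem::variance} turns this into a bound on time averages.

\subsection{Convergence to the Minimum Nuclear Norm Estimator}

For the squared loss, we can prove that the iterates stay in the required region. Let $\overline{P}_k = k\inv \sum_{j \leq k} P_j$ be the running average of the predictors \eqref{eq::pred}.

\begin{theorem}
  \label{thm::main}
  Consider the squared loss. Suppose $\whW$ is rich and has rank $\varrho$, where $2 \leq \varrho \leq h$. Put $\nu = 4$ if $h = \varrho$, and $\nu = 6$ otherwise. For Lebesgue almost every $\Theta_1$, every $U_0$, and every $\eta > 0$, there exist $\alpha_0, c, C > 0$ with the following property. For all $\alpha \leq \alpha_0$ and $\gamma \in [0, 1)$, there are decreasing events $\calE_k$, with intersection $\calE_\infty$, such that
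  \begin{align*}
    \bbP(\calE_k) \geq 1 - \eta - 2 \sum_{j \leq k} e^{- c / \alpha_j}
  \end{align*}
  and the following hold:
  \begin{enumerate}
    \item For every $k \geq 1$,
      \begin{align*}
        \E\Big[\one_{\calE_k} \norm[\big]{\overline{P}_k - \whP}^2\Big] \leq C \bigg(\frac{1}{k} \sum_{j \leq k} \alpha_j + \frac{1}{k \alpha_k^{\nu}}\bigg).
      \end{align*}
    \item If $0 < \gamma < 1 / \nu$, then $\overline{P}_k \to \whP$ almost surely on $\calE_\infty$.
    \item If $h = \varrho$ and $0 < \gamma \leq 1/4$, then also $\E\big[\one_{\calE_\infty} (P_k - \whP)\big] \to 0$.
  \end{enumerate}
\end{theorem}

For fixed $\gamma > 0$, the sum $\sum_j e^{-c / \alpha_j}$ vanishes as $\alpha \to 0$, so $\bbP(\calE_\infty)$ can be made arbitrarily close to one. For a constant step-size, (a) gives a squared error of order $\alpha$ for all $k$ between $\alpha^{- \nu - 1}$ and $e^{c / (2 \alpha)}$.

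Both the noise and the second layer are needed. Lemma \ref{lem::flow} rules out the conclusion for gradient flow, and a single layer keeps its initial component orthogonal to the data under any weights. Averaging is needed as well, since for $h = \varrho$ the norm of $V_k\tran U_0$ stays comparable to that of $U_0$ on $\calE_\infty$. Moreover, one must average the products. By Theorem \ref{thm::factor}(b), averaging the two layers separately yields the zero predictor. Lastly, the step-sizes must decay slowly.

\begin{theorem}
  \label{thm::memory}
  For every $p \geq 2$, there are data and weights with $r = h = p$ that satisfy the assumptions of Theorem \ref{thm::main} and have the following property. If $1/3 < \gamma < 1$, then almost surely on $\calE_\infty$,
  \begin{align*}
    \liminf_{k \to \infty} \norm[\big]{\overline{P}_k - \whP} \geq c \norm{U_0},
  \end{align*}
  where $c > 0$ does not depend on $U_0$.
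\end{theorem}

\section{Specific Weightings and Models}
\label{sec::specific}

We now check the assumptions for continuous weights and for mini-batches. A \emph{factorized block} of a general model is a pair $(U, V)$ of parameter matrices that enters the losses only through $V\tran U$, such as the key and query matrices of a standard attention head. Each block carries the symmetry $(U, V) \mapsto (S U, (S\inv)\tran V)$ for invertible $S$.

\begin{lemma}
  \label{lem::examples}
  Let $D$ be bounded.
  \begin{enumerate}
    \item Suppose the diagonal of $D^2$ has a density that is bounded below on some open set. Then Assumption \ref{ass::weights} holds, and $W$ is rich whenever the gradients $\nabla_W \ell_i(W)$ span $\R^{p \times r}$.
    \item Let $D^2 = t B$, where $B$ counts the occurrences of each point in a mini-batch of fixed size, drawn with replacement with fixed positive probabilities. For the squared loss and $n \geq s (s + 1)$, the matrix $\whW$ is rich and of rank $\varrho$ for almost every $(X, Y)$.
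    \item Take weights as in (a) and a model with disjoint factorized blocks, in each of which $U$ has more columns than rows. If the gradients $\nabla \ell_i(\theta)$ span the normal space at $\theta$ of the orbit of the block symmetries, then $\theta$ is spanning.
  \end{enumerate}
\end{lemma}

The algorithm in (b) is mini-batch SGD, with uniform or importance sampling, run with step-sizes $\alpha_k t_k$. By Fubini's theorem, our almost sure conclusions hold for almost every fixed sequence $(t_k)$. They thus apply to ordinary SGD under almost every schedule in an arbitrarily narrow multiplicative band around $\alpha k^{- \gamma}$.

Part (c) applies Theorem \ref{thm::general} to non-linear models in which all layers are trained, as long as the block symmetries account for every degeneracy of the gradient noise. The group $\calG$ then consists of the rotations within each block.

For the squared loss, richness of $\whW$ requires non-zero residuals. Theorem \ref{thm::main} hence concerns the non-realizable case with linearly dependent data, which is also the main case in \cite{CM25}. Its limit depends on the weights only through $M_2$. The effect of $M_2$ on the statistical risk of $\whP$, described in Section 4 of \cite{CM25}, is therefore inherited by the limit of the averaged network.

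\section{Discussion and Outlook}
\label{sec::disc}

Three questions remain open. The first is the exact range of step-sizes. Our results place the critical exponent for Theorem \ref{thm::main}(b) between $1/4$ and $1/3$ at minimal width, and between $1/6$ and $1/3$ when all widths are allowed. Closing these gaps seems to require blocks of growing length, and with them some information on the dynamics modulo the symmetry.

The second concerns binary weights under one prescribed schedule. The law of a block of iterations is then discrete, and our splitting does not apply. The third is depth. Theorem \ref{thm::general} is available for deep networks, but we do not know whether their iterates stay bounded and away from non-spanning points. For two layers, boundedness follows from the identity \eqref{eq::Qdrift}, for which we have no deep counterpart.

\appendix

\section{Proofs for Section \ref{sec::setting}}

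\subsection{Proof of Lemma \ref{lem::flow}}

With $G = (\whW - W) H$, the flow reads $\dot{U} = V G$, $\dot{V} = U G\tran$. It conserves $Q = U U\tran - V V\tran$, and $W$ stays bounded because $L$ decreases. The identity
\begin{align}
  \label{eq::proper}
  \norm{U\tran U}^2 + \norm{V\tran V}^2 = \norm{Q}^2 + 2 \norm{W}^2
\end{align}
shows that every trajectory is bounded. By {\L}ojasiewicz's theorem, it converges to a critical point.

At a critical point with $G \neq 0$, we have $V G = 0$ and $U G\tran = 0$. Since $h \geq \varrho$, one of $U$ and $V$ has rank below $h$. Suppose $V\tran v = 0$ for a unit vector $v$; the other case is symmetric. Choose $x$ with $b = G x \neq 0$. Along the line $(U + \eps v x\tran, V + \eps \lambda v b\tran)$, the coefficient of $\eps^2$ in $L$ is $- \lambda \norm{b}^2 + O(\lambda^2)$, which is negative for small $\lambda > 0$. The point is thus a strict saddle. By the center-stable manifold theorem, the initializations converging to such points form a null set.

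The limit $V_\infty$ does not depend on $U_0$, and it is non-zero if $\whW \neq 0$. Hence $V_\infty\tran U_0 \neq 0$ for almost every $U_0$.

\section{Proofs for Section \ref{sec::results}}

\subsection{A Variance Bound for Equivariant Markov Chains}

Let $\calG$ be a compact group of orthogonal matrices with Lie algebra $\frg$, and let $\calK \subset \R^N$ be compact and invariant. Let $(\vartheta_j)_{j \geq 0}$ be a Markov chain whose kernels satisfy $\sfK_j(g \theta, \cdot) = g_* \sfK_j(\theta, \cdot)$, and let $\tau$ be its first time outside $\calK$. For $\theta \in \calK$, let $\lambda_\theta$ be a symmetric probability law on a fixed bounded subset of $\frg$, such that $\lambda_{g \theta}$ is the image of $\lambda_\theta$ under $a \mapsto g a g\inv$. We say that the chain \emph{splits} if
\begin{align}
  \label{eq::split}
  \sfK_j(\theta, \cdot) \geq \beta \cdot \big(e^{\delta_j a}\big)_* \sfN_j(\theta, \cdot) \qquad \text{for all } \theta \in \calK \text{ and } a \in \supp \lambda_\theta,
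\end{align}
for some $\beta \in (0, 1)$, numbers $\delta_j > 0$, and probability kernels $\sfN_j$. For a finite-dimensional orthogonal representation $\pi$ of $\calG$, put
\begin{align*}
  \sfC(\theta) = \int \rmd\pi(a)\tran\, \rmd\pi(a)\ \lambda_\theta(\rmd a).
\end{align*}
A function $F$ is \emph{equivariant} if $F(g \theta) = \pi(g) F(\theta)$.

\begin{lemma}
  \label{lem::variance}
  Suppose the chain splits, and $\delta_j \norm{\rmd\pi(a)}_{\mathrm{op}} \leq 1$ for all $j$ and all $a$ occurring in \eqref{eq::split}. Let $F$ be bounded, measurable, and equivariant on $\calK$.
  \begin{enumerate}
    \item If $\ip{z, F(\theta)}^2 \leq \ip{z, \sfC(\theta) z}$ for all $z$ and $\theta \in \calK$, then for every $l \geq 0$
      \begin{align*}
        \E\bigg[\norm[\Big]{\sum_{j \leq l} \one_{\tau > j} F(\vartheta_j)}^2\bigg] \leq \frac{16}{\beta} \sum_{j \leq l} \delta_j^{-2}.
      \end{align*}
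    \item If $\sfC \succeq c I$ on $\calK$, then $\norm[\big]{\E[\one_{\tau > l} F(\vartheta_l) \mid \vartheta_0]} \leq \sup_{\calK} \norm{F} \cdot \exp\big(- \tfrac{c \beta}{4} \sum_{j < l} \delta_j^2\big)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Replacing $\sfN_j(\theta, \cdot)$ by the Haar average of $(g\inv)_* \sfN_j(g \theta, \cdot)$ preserves \eqref{eq::split} and makes $\sfN_j$ equivariant. Integrating \eqref{eq::split} over $a$ gives
  \begin{align*}
    \sfK_j(\theta, \cdot) = \beta \int \big(e^{\delta_j a}\big)_* \sfN_j(\theta, \cdot)\ \lambda_\theta(\rmd a) + (1 - \beta) \sfK_j'(\theta, \cdot)
  \end{align*}
  for an equivariant probability kernel $\sfK_j'$.

  We freeze all chains when they leave $\calK$, and set $F = 0$, $\sfC = 0$, and $a = 0$ outside $\calK$. Let $\iota_j$ be independent Bernoulli variables with mean $\beta$. Define a chain $\vartheta_j'$ that starts at $\vartheta_0$ and moves according to $\sfN_j$ if $\iota_j = 1$, and according to $\sfK_j'$ otherwise. Let $\mathcal{A}$ be the $\sigma$-algebra generated by this whole chain and all $\iota_j$. Given $\mathcal{A}$, draw independent $a_j \sim \lambda_{\vartheta_j'}$, and put
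  \begin{align*}
    g_0 = I, \qquad g_{j + 1} = g_j e^{\iota_j \delta_j a_j}.
  \end{align*}
  Since $g_j e^{\delta_j a_j} = e^{\delta_j g_j a_j g_j\inv} g_j$, equivariance shows that $g_j \vartheta_j'$ is a Markov chain with kernels $\sfK_j$. We may therefore take $\vartheta_j = g_j \vartheta_j'$.

  Let $C_j = \E[\pi(e^{\iota_j \delta_j a_j}) \mid \mathcal{A}]$. The matrix $\rmd\pi(a_j)$ is skew-symmetric with a symmetric conditional law, so $C_j$ is symmetric. As $0 \leq \cos x \leq 1 - x^2 / 4$ on $[0, 1]$,
  \begin{align}
    \label{eq::damp}
    0 \preceq C_j \preceq I - \tfrac14 \iota_j \delta_j^2\, \sfC(\vartheta_j').
  \end{align}
  Part (b) follows from $\E[F(\vartheta_l) \mid \mathcal{A}] = C_0 \cdots C_{l - 1} F(\vartheta_l')$ and independence of the $\iota_j$.

  For (a), put $S_j = \sum_{i \leq j} F(\vartheta_i)$, $F_j = F(\vartheta_j')$, and $z_j = \E[\pi(g_j)\inv S_j \mid \mathcal{A}]$. Then $z_0 = F_0$ and $z_{j} = C_{j - 1} z_{j - 1} + F_{j}$. In particular, $\iota_j$ is independent of $(z_j, \vartheta_j')$. Expanding squares yields
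  \begin{align}
    \label{eq::energy}
    \E\norm{S_j}^2 - \E\norm{S_{j - 1}}^2 = 2\, \E\ip{z_j, F_j} - \E\norm{F_j}^2 = \E\norm{z_j}^2 - \E\norm{C_{j - 1} z_{j - 1}}^2,
  \end{align}
  where terms with index $-1$ are zero. Write $\Xi = \sum_{j \leq l} \delta_j^2\, \E\ip{z_j, \sfC(\vartheta_j') z_j}$. Summing the last expression in \eqref{eq::energy} and using \eqref{eq::damp} gives
  \begin{align*}
    \E\norm{S_l}^2 \geq \sum_{j \leq l} \E\big[\norm{z_j}^2 - \norm{C_j z_j}^2\big] \geq \frac{\beta}{4} \Xi.
  \end{align*}
  Summing the middle expression, the hypothesis on $F$ and the Cauchy--Schwarz inequality give $\E\norm{S_l}^2 \leq 2\, \Xi^{1/2} \big(\sum_{j \leq l} \delta_j^{-2}\big)^{1/2}$. The two bounds together prove (a).
\end{proof}

\subsection{Splitting a Block of Iterations}

We now verify \eqref{eq::split} for the kernel $\sfK^{(k)}$ that describes $\theta_{k + m}$ given $\theta_k$, for a suitable fixed $m$. In Theorem \ref{thm::general}, we let $\lambda_\theta$ be uniform on the unit sphere of $\frg$. In the factorized model, we take $\calG = \mathrm{O}(h)$ and let $\lambda_\Theta$ be the law of
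\begin{align}
  \label{eq::gen}
  a = V \zeta V\tran, \qquad \zeta \text{ uniform on } \big\{\pm (e_i e_j\tran - e_j e_i\tran) : 1 \leq i < j \leq p\big\}.
\end{align}

\begin{lemma}
  \label{lem::block}
  Let $\calK$ be compact and invariant, and consider one of the following cases:
  \begin{enumerate}
    \item All points of $\calK$ are spanning, and $\nu = 4$.
    \item The model is factorized, $p \geq 2$, $W$ is rich on $\calK$, and $\nu = 6$.
    \item The model is factorized, $p \geq 2$, $W$ is rich and of rank $h$ on $\calK$, and $\nu = 4$.
  \end{enumerate}
  There exist $m$, $\beta$, and $c_*$, independent of $\alpha$ and $\gamma$, such that $\sfK^{(k)}$ satisfies \eqref{eq::split} with any $0 < \delta \leq c_* \alpha_k^{\nu / 2}$, whenever $\alpha_k \leq c_*$ and $k \geq 1 / c_*$.
\end{lemma}

\begin{proof}
  By compactness, it suffices to treat starting points $\theta$ near a given $\theta^0 \in \calK$, provided $m$ does not depend on $\theta^0$. Choose $B_1, \ldots, B_q \in \mathcal{B}$ that span the linear hull of $\mathcal{B}$ and already fulfill the spanning or richness condition at $\theta^0$. Allowing repetitions, $q$ depends only on the dimensions. Take the word $i_1, \ldots, i_m$ and the map $\Psi$ from Lemma \ref{lem::word}, with truncation degree $2$ in case (a) and $4$ otherwise.

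  By Assumption \ref{ass::weights}, the joint law of the $m$ squared weighting matrices dominates a fixed multiple of the law of independent matrices $t_j B_j'$. With positive probability, each $B_j'$ lies in any prescribed neighborhood of $B_{i_j}$. We condition on such values, set $B_j'' = (\alpha_{k + j - 1} / \alpha_k) B_j'$, and abbreviate $\epsilon = \alpha_k$. The outcome of the block is then a smooth function of $t \in \mathcal{I}^m$ and of the parameter $\omega = (\theta, \epsilon, B_1'', \ldots, B_m'')$. Choosing $c_*$ and the neighborhoods small keeps $\omega$ as close as we like to $\omega^0 = (\theta^0, 0, B_{i_1}, \ldots, B_{i_m})$.

  \emph{Case (a).} Define a linear map on the terms of degree one and two by $\rho_\theta(\xi_i) = Z_{B_i}(\theta)$ and $\rho_\theta(\xi_i \xi_j) = \partial Z_{B_j}[Z_{B_i}](\theta)$. By \eqref{eq::span}, it maps $\frn = \frn_1 \oplus \frn_2$ onto $\R^N$ for $\theta$ near $\theta^0$. Let $(R_1, R_2) : \R^N \to \frn$ be a right inverse that is continuous in $\theta$. Since $Z_B$ is linear in $B$ and each $B_j''$ is a linear combination of the $B_i$, Taylor expansion gives
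  \begin{align*}
    \theta_{k + m} = \theta + \epsilon \rho_\theta(y) + \epsilon^2 v.
  \end{align*}
  Here $y \in \frn_1$, $v \in \R^N$, and their $t$-derivatives are continuous in $(t, \omega)$. At $\omega^0$ we have $y = \Psi_1$ and $v = \rho_\theta(\Psi_2)$, where $\Psi = 1 + \Psi_1 + \Psi_2$ is the decomposition by degree. Note that $\Psi_2 - \Psi_1^2 / 2 \in \frn_2$. Put
  \begin{align*}
    w = v - \rho_\theta\big(\Psi_2 - \Psi_1^2 / 2\big), \qquad z = (z_1, z_2) = \big(y + \epsilon R_1 w,\ \Psi_2 - \Psi_1^2 / 2 + R_2 w\big).
  \end{align*}
  Then $\theta_{k + m} = T(z)$ for the affine map $T(z) = \theta + \rho_\theta(\epsilon z_1 + \epsilon^2 z_2)$. At $\omega^0$, the vector $w$ depends only on $\Psi_1$, so $z$ is $\log \Psi$ followed by a shear. It is therefore a submersion at almost every $t$. By Lemma \ref{lem::density}, the law of $z$ dominates a fixed multiple of Lebesgue measure on a fixed ball of radius $2 \eps$.

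  Let $\sfN$ be the image under $T$ of the uniform law on the concentric ball of radius $\eps$. We have
  \begin{align*}
    e^{\delta a} T(z) = T\big(z + (\epsilon R_1 w', R_2 w')\big), \qquad w' = \epsilon^{-2} \big(e^{\delta a} - I\big) T(z).
  \end{align*}
  For $\delta \leq c_* \epsilon^2$, both $w'$ and its $z$-derivative are $O(c_*)$. If $c_*$ is small, this affine change of $z$ maps the smaller ball into the larger one and has Jacobian at least $1/2$. This proves \eqref{eq::split}.

  \emph{Cases (b) and (c).} Let $J = \diag(I_r, - I_p)$. Decompose $\R^{s \times s}$ orthogonally into
  \begin{align*}
    E_1 = \{A(G)\}, \quad E_2 = \{\diag(S, S') : \Tr S = \Tr S'\}, \quad E_3 = \{J A(G)\}, \quad E_4 = \R J,
  \end{align*}
  with projections $\Pi_1, \ldots, \Pi_4$. By \eqref{eq::product}, $\Theta_{k + m} = \Theta M$ for $M = \prod_{j \leq m} (I + \epsilon A(G^{(j)}))$ and $G^{(j)} = t_j G_{B_j''}(W_{k + j - 1})$. We use the rescaled coordinates
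  \begin{align*}
    \Delta(M) = \sum_{j = 1}^4 \epsilon^{-j} \Pi_j(M - I).
  \end{align*}
  A product of two matrices $A(G)$ lies in $E_2$, and a product of three lies in $E_1 \oplus E_3$. Hence $\Delta(M)$ is a polynomial in $\epsilon$ and the $G^{(j)}$. At $\omega^0$ it equals $\Lambda(\Psi(t))$, where the linear map $\Lambda$ acts on terms of degree $j \geq 1$ by substituting $A(G_{B_i}(W))$ for each $\xi_i$ and then applying $\Pi_j$, and $\Lambda(1) = 0$.

  We claim that $\Lambda(\frn_j) = E_j$ for each $j$. For $j = 1$, this is condition (i) of richness. For $j = 2$, the squares $A(G)^2 = \diag(G\tran G, G G\tran)$ give the symmetric part of $E_2$ by condition (ii). The commutators $[A(G), A(G')]$, for rank one matrices sharing a factor, give its skew-symmetric part. For $j = 3$, a symmetric traceless $S'$ yields $[\diag(0, S'), A(G)] = - J A(S' G)$, and the matrices $S' G$ span $\R^{p \times r}$ because $p \geq 2$. For $j = 4$, use $\ip{J, [J A(G), A(G)]} = 4 \norm{G}^2$.

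  Thus the polynomial map $\Lambda \circ \exp$ on $\frn$ is a submersion at $0$, and hence almost everywhere. Together with Lemma \ref{lem::word}, this shows that the polynomial $\Lambda \circ \Psi$ is a submersion at some $t$, and so at an interior point of $\mathcal{I}^m$. By Lemma \ref{lem::density}, the law of $\Delta(M)$ dominates a fixed multiple of Lebesgue measure on a fixed ball of radius $2 \eps$. Let $M'$ be such that $\Delta(M')$ is uniform on the concentric ball of radius $\eps$, and let $\sfN$ be the law of $\Theta M'$.

  It remains to move the rotation to the other side of $\Theta$. For $a$ as in \eqref{eq::gen} and $R = V\tran V$, we have $a \Theta = \Theta u$ with
  \begin{align*}
    u = \begin{bmatrix} 0 & 0 \\ \zeta W & \zeta R \end{bmatrix} \ \text{ in case (b)}, \qquad u = \begin{bmatrix} U^+ a U & 0 \\ 0 & \zeta R \end{bmatrix} \ \text{ in case (c)}.
  \end{align*}
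  In case (c), this uses $U U^+ = I$, and $U^+$ is bounded on $\calK$. It follows that $e^{\delta a} \Theta M' = \Theta e^{\delta u} M'$. All diagonal blocks of $u$ have trace zero, so $\Pi_4 u = 0$ and $M' \mapsto e^{\delta u} M'$ preserves Lebesgue measure. Write $M' = I + \epsilon z_1 + O(\epsilon^2)$ with $z_1 \in E_1$ bounded. Then
  \begin{align*}
    e^{\delta u} M' - M' = \begin{cases}
      \delta u + O(c_* \epsilon^4) & \text{in case (b), where } \delta \leq c_* \epsilon^3, \\
      \delta u + \delta \epsilon u z_1 + O(c_* \epsilon^4) & \text{in case (c), where } \delta \leq c_* \epsilon^2.
    \end{cases}
  \end{align*}
  In case (c), $u \in E_2$ and $u z_1 \in E_1 \oplus E_3$. In both cases, $\Delta(e^{\delta u} M') - \Delta(M') = O(c_*)$. For small $c_*$, the variable $\Delta(e^{\delta u} M')$ is therefore uniform on a subset of the larger ball, with the volume of the smaller one. This proves \eqref{eq::split}.
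\end{proof}

Fix $k_0$ from which on Lemma \ref{lem::block} applies. Let $F$ be equivariant and bounded on $\calK$, with $\ip{z, F}^2 \leq C \ip{z, \sfC z}$. We decrease $c_*$ in terms of $\pi$ and apply Lemma \ref{lem::variance}(a) to each of the $m$ chains $(\theta_{k_0 + i + j m})_{j \geq 0}$, $0 \leq i < m$. This gives
\begin{align}
  \label{eq::avg}
  \E\bigg[\one\{\theta_j \in \calK \text{ for } k_0 \leq j \leq k\} \cdot \norm[\Big]{\frac{1}{k} \sum_{j = k_0}^k F(\theta_j)}^2\bigg] \leq \frac{C}{k \alpha_k^\nu}.
\end{align}

\subsection{Proof of Theorems \ref{thm::general} and \ref{thm::factor}}

In each case of Lemma \ref{lem::block}, the admissible points form an open invariant set, which we exhaust by countably many compact invariant sets. It suffices to fix one such $\calK$ and a large $k_0$, and to argue on the event that $\theta_k \in \calK$ for all $k \geq k_0$.

For $q \geq 1$, let $\pi$ be the $q$-fold tensor representation. Choose $\eps > 0$ with $\eps \sfC \preceq I$ on $\calK$, and put
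\begin{align*}
  F_l(\theta) = \big(I - \eps \sfC(\theta)\big)^l \theta^{\otimes q}, \qquad l \geq 0.
\end{align*}
These functions are continuous and equivariant. Since $\ip{z, \sfC F_l}^2 \leq \ip{z, \sfC z} \ip{F_l, \sfC F_l}$, the bound \eqref{eq::avg} applies to $F_l - F_{l + 1} = \eps \sfC F_l$. It decays polynomially for $\gamma < 1 / \nu$. By Lemma \ref{lem::as}, almost surely every weak limit point $\mu$ satisfies $\int F_l\, \rmd\mu = \int F_0\, \rmd\mu$ for all $l$ and $q$.

The support of $\lambda_\theta$ spans the Lie algebra of a compact connected group $\calG_\theta$. This group is $\calG$ in Theorem \ref{thm::general} and $\mathrm{SO}(\ran(V))$ in Theorem \ref{thm::factor}. The kernel of $\sfC(\theta)$ consists of the vectors fixed by $\calG_\theta$, so $F_l(\theta)$ converges to the Haar average of $(g \theta)^{\otimes q}$ over $g \in \calG_\theta$. By dominated convergence, applying a Haar distributed element of $\calG_\theta$ to $\theta \sim \mu$ changes none of the moments. Since $\mu$ has compact support, it does not change the law. This proves Theorem \ref{thm::general} and Theorem \ref{thm::factor}(a).

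For part (b), $V$ has rank at least $2$ on the support of $\mu$, so the Haar average of $O V$ is zero. Hence $\int V\, \rmd\mu = 0$ for every limit point $\mu$, which proves the claim.

\subsection{Proof of Theorem \ref{thm::main}}

\emph{Step 1: A stable region.} Let $\calF_k = \sigma(D_1, \ldots, D_{k - 1})$. Choose $\eps_0 > 0$ such that every $W$ with $L \leq \eps_0$ is rich and of rank $\varrho$. On this compact set of matrices $W$, condition (i) implies that $\E[G_k G_k\tran \mid \calF_k]$ and $\E[G_k\tran G_k \mid \calF_k]$ are uniformly positive definite. We use the well-known update of $Q = U U\tran - V V\tran$, in which the terms linear in $\alpha_k$ cancel:
\begin{align*}
  Q_{k + 1} - Q_k = \alpha_k^2 \big(V_k G_k G_k\tran V_k\tran - U_k G_k\tran G_k U_k\tran\big).
\end{align*}
It gives
\begin{align}
  \label{eq::Qdrift}
  \ip{Q_k, Q_{k + 1} - Q_k} = \alpha_k^2 \Big(\norm{W_k\tran G_k}^2 + \norm{G_k W_k\tran}^2 - \norm{V_k\tran V_k G_k}^2 - \norm{G_k U_k\tran U_k}^2\Big).
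\end{align}
By \eqref{eq::proper}, the conditional mean of \eqref{eq::Qdrift} is at most $\alpha_k^2 (C_1 - c_1 \norm{Q_k}^2)$ whenever $L_k = L(\Theta_k) \leq \eps_0$. The constants $c_1, C_1 > 0$ depend only on the data, the weights, and $\eps_0$. Put
\begin{align*}
  q_0 = 4 \max\big\{\norm{Q_1}^2, C_1 / c_1\big\}, \qquad \calK = \big\{\Theta : L \leq \eps_0,\ \norm{Q}^2 \leq q_0\big\}.
\end{align*}
This set is invariant, and compact by \eqref{eq::proper}. On $\calK$, the singular value $\sigma_\varrho(W)$ is bounded below, hence so are $\sigma_\varrho(U)$ and $\sigma_\varrho(V)$. With $G = (\whW - W) H$, this implies $\norm{\nabla L}^2 = \norm{V G}^2 + \norm{U G\tran}^2 \geq c L$. For $\Theta_k \in \calK$ and $\alpha \leq 1$, we conclude that
\begin{align}
  \E[L_{k + 1} - L_k \mid \calF_k] &\leq - c \alpha_k L_k + C \alpha_k^2, \label{eq::Ldrift} \\
  \E\big[\norm{Q_{k + 1}}^2 - \norm{Q_k}^2 \mid \calF_k\big] &\leq 2 \alpha_k^2 \big(C_1 - c_1 \norm{Q_k}^2\big) + C \alpha_k^4. \nonumber
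\end{align}
The two increments are bounded in absolute value by $C \alpha_k$ and $C \alpha_k^2$, respectively.

\emph{Step 2: Entering and staying.} Let $\Theta_1$ be an initialization from which the gradient flow reaches $W = \whW$, as in Lemma \ref{lem::flow}. Choose a time $T \geq 1$ after which the flow satisfies $L \leq \eps_0 / 4$. Let $k_0$ be the first index with $\sum_{j < k_0} \alpha_j \geq T$, so that $T / \alpha \leq k_0 \leq (T + 2) / \alpha_{k_0}$.

Up to time $k_0$, and while the iterates remain within distance one of the flow, both the variance of the accumulated noise and the discretization error are $O(\alpha)$. Doob's inequality and Gr\"onwall's lemma therefore show that the iterates track the flow in probability as $\alpha \to 0$, uniformly in $\gamma$. For small $\alpha$, there is thus an event in $\calF_{k_0}$, of probability at least $1 - \eta$, on which $\max_{j \leq k_0} \norm{\Theta_j} \leq C$, $L_{k_0} \leq \eps_0 / 2$, and $\norm{Q_{k_0}}^2 \leq q_0 / 2$.

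Let $\calE_k$ be the intersection of this event with $\{\Theta_j \in \calK \text{ for } k_0 \leq j \leq k\}$. We apply Lemma \ref{lem::exit} to $L_k$ with $b_k = \alpha_k$, and to $\norm{Q_k}^2$ with $b_k = \alpha_k^2$. This gives the stated bound on $\bbP(\calE_k)$. After decreasing $\alpha_0$, Lemma \ref{lem::block}(b) or (c) applies to $\calK$ from time $k_0$ on.

\emph{Step 3: The first block of the predictor.} For $k \geq k_0$, put $e_k = \E[\one_{\calE_k} L_k] \leq \eps_0$. By \eqref{eq::Ldrift},
\begin{align}
  \label{eq::erec}
  c \alpha_k e_k \leq e_k - e_{k + 1} + C \alpha_k^2.
\end{align}
Dividing by $\alpha_k$ and summing by parts yields
\begin{align}
  \label{eq::esum}
  \frac{1}{k} \sum_{j = k_0}^k e_j \leq C \bigg(\frac{1}{k \alpha_k} + \frac{1}{k} \sum_{j \leq k} \alpha_j\bigg).
\end{align}
By \eqref{eq::loss} and Jensen's inequality, this bounds the contribution of the terms $W_j - \whW$, $j \geq k_0$, to (a).

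\emph{Step 4: The second block.} Let $\mathrm{O}(h)$ act on $\R^{h \times p}$ by left multiplication, and take $F(\Theta) = V$. A direct computation from \eqref{eq::gen} shows that $\sfC$ is left multiplication by
\begin{align}
  \label{eq::casimir}
  \frac{2}{p (p - 1)} V \big(\Tr(R) I - R\big) V\tran \succeq \frac{2 \sigma_2(V)^2}{p (p - 1)} V V\tran, \qquad R = V\tran V.
\end{align}
Since $\varrho \geq 2$, we obtain $\ip{z, V}^2 \leq p \norm{V\tran z}^2 \leq C \ip{z, \sfC z}$ on $\calK$. By \eqref{eq::avg}, the terms $V_j\tran U_0$, $j \geq k_0$, contribute at most $C / (k \alpha_k^\nu)$. The iterates before $k_0$ are bounded on $\calE_k$ and contribute at most $C \min\{1, k_0 / k\} \leq C / (k \alpha_k)$. This proves (a), and (b) follows from Lemma \ref{lem::as}.

\emph{Step 5: Convergence of the mean.} If $h = \varrho$, then \eqref{eq::casimir} is uniformly positive definite on $\calK$. Fix $j \geq k_0$. For large $k$, let $i \in [j, j + m)$ be congruent to $k$ modulo $m$, and put $\calE_{j, k} = \calE_j \cap \{\Theta_i, \Theta_{i + m}, \ldots, \Theta_k \in \calK\}$. Since $\sum_k \alpha_k^4 = \infty$, Lemma \ref{lem::variance}(b) gives $\E[\one_{\calE_{j, k}} V_k] \to 0$ as $k \to \infty$. As $\calE_\infty \subset \calE_{j, k} \subset \calE_j$,
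\begin{align*}
  \limsup_{k \to \infty} \norm[\big]{\E[\one_{\calE_\infty} V_k]} \leq C\, \bbP(\calE_j \setminus \calE_\infty),
\end{align*}
which vanishes as $j \to \infty$. Finally, \eqref{eq::erec} implies $e_k \to 0$ for $\gamma > 0$. This proves (c).

\subsection{Proof of Theorem \ref{thm::memory}}

Let $\mathcal{S} \subset \R^p$ consist of the unit vectors $\pm e_i$ and $(\pm e_i \pm e_j) / \sqrt{2}$, $i < j$. The data consist of the points $x$ with labels $x + v$, for all $(x, v) \in \mathcal{S}^2$. Let $D^2 = t B$, where $B$ selects one point uniformly and $t$ is uniform on $[1/2, 3/2]$. Then $\whW = I$ and $H = I / p$. At $W = I$, the matrix $G_k = t v x\tran$ is centered, with covariance proportional to the identity on $\R^{p \times p}$. The matrices $v x\tran$ span $\R^{p \times p}$, and a quadratic form that is constant on $\mathcal{S}$ is a multiple of the squared norm. As in the proof of Lemma \ref{lem::examples}, it follows that $\whW$ is rich.

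\emph{Step 1: An angular coordinate.} Let $\Gamma = \{V\tran U = I\}$. On $\Gamma$, the Hessian of $L$ is positive semi-definite, and its range is the normal space $\{\Theta A(G)\}$. By Lemma \ref{lem::limit}, the limit map $\Phi$ of the gradient flow is smooth on the open basin of $\Gamma$. The flow preserves $\calK$, and $L$ decays exponentially there. Hence $\calK$ lies in the basin, and $\norm{\Theta - \Phi(\Theta)} \leq C \sqrt{L}$ on $\calK$.

Let $g(\Theta)$ be the orthogonal factor in the polar decomposition of the $V$-component of $\Phi(\Theta)$. Then $\partial g[\nabla L] = 0$. Differentiating this identity shows that $\partial g[\Theta A(G)] = 0$ on $\Gamma$ for every $G$. Put
\begin{align*}
  \psi(\Theta) = \tfrac12 \E\Big[\partial^2 g(\Theta)\big[\Theta A(G), \Theta A(G)\big]\Big], \qquad G = G_{D^2}(W).
\end{align*}
We claim that $\psi = 0$ on $\Gamma$. For orthogonal $O_1$ and $O_2$, the isometry $(U, V) \mapsto (O_1 U O_2, O_1 V O_2)$ preserves $L$, and on $\Gamma$ it preserves the covariance of the noise. It therefore replaces $g$ by $O_1 g O_2$ and, on $\Gamma$, $\psi$ by $O_1 \psi O_2$. By the singular value decomposition, we may assume that $V = U\inv$ is diagonal and positive, so $g = I$. Conjugation by diagonal sign matrices fixes this point, so $\psi$ is diagonal there. Differentiating $g\tran g = I$ twice in a direction annihilated by $\partial g$ shows that $\psi$ is also skew-symmetric. This proves the claim.

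\emph{Step 2: Convergence of the angle.} Let $\chi(\Theta)$ be the integral of $\psi$ over the forward trajectory of the gradient flow from $\Theta$. It is smooth by Lemma \ref{lem::limit}, applied to the vector field $(\Theta, z) \mapsto (- \nabla L(\Theta), \psi(\Theta))$, and it satisfies $\partial \chi[\nabla L] = \psi$. Put $f_k = g(\Theta_k) + \alpha_k \chi(\Theta_k)$. For $\Theta_k \in \calK$ and small $\alpha_k$, the terms of order $\alpha_k^2$ cancel in the conditional mean of the Taylor expansion, leaving
\begin{align*}
  \norm[\big]{\E[f_{k + 1} - f_k \mid \calF_k]} &\leq C \big(\alpha_k^3 + \alpha_k - \alpha_{k + 1}\big), \\
  \norm[\big]{f_{k + 1} - \E[f_{k + 1} \mid \calF_k]} &\leq C \big(\alpha_k \sqrt{L_k} + \alpha_k^2\big).
\end{align*}
For $\gamma > 1/3$ we have $\sum_k \alpha_k^3 < \infty$. Multiplying \eqref{eq::erec} by $\alpha_k$ and summing gives $\sum_k \alpha_k^2 e_k < \infty$. Stopped on leaving $\calK$, the process $f_k$ is thus the sum of an absolutely convergent series and an $L^2$-bounded martingale. Hence $g(\Theta_k)$ converges to an orthogonal matrix $g_\infty$, almost surely on $\calE_\infty$.

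On this event, $V_k = g(\Theta_k) S_k + O(\sqrt{L_k})$ for bounded symmetric matrices $S_k \succeq c I$. By \eqref{eq::esum} and Lemma \ref{lem::as}, the running average of $\sqrt{L_k}$ vanishes almost surely. Therefore $k\inv \sum_{j \leq k} V_j = g_\infty \overline{S}_k + o(1)$ with $\overline{S}_k \succeq c I$. Transposing and multiplying by $U_0$ completes the proof.

\section{Proofs for Section \ref{sec::specific}}

\subsection{Proof of Lemma \ref{lem::examples}}

We first show that the rank one matrices $G = v x\tran$ satisfy conditions (i) and (ii). The first is clear. For the second, suppose a pair $(S, S')$ of symmetric matrices is orthogonal to every $(G\tran G, G G\tran)$. Then $x\tran S x = - v\tran S' v$ for all unit vectors, so $(S, S')$ is a multiple of $(I, - I)$, as required.

(a) Take $B$ uniform on a small ball inside the given open set, and $\mathcal{I}$ a short interval around $1$. Then $t B$ has a bounded density supported in that set, which gives Assumption \ref{ass::weights}. If the gradients span, then $G_B(W)$ ranges over a set with non-empty interior. A polynomial map takes values with the same linear span on such a set as on the whole space, so $W$ is rich.

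(b) The support $\mathcal{B}$ contains the batches made of a single repeated point. It is therefore enough that $\whW$ has rank $\varrho$ and that the matrices $(y_i - \whW x_i) x_i\tran$ satisfy (i) and (ii). These conditions say that certain rational functions of $(X, Y)$ do not vanish, so one example suffices. By a dimension count, some $s (s + 1) / 2$ matrices $v x\tran$ satisfy (i) and (ii). Fix $W$ of rank $\varrho$. For each of these matrices, use two indices $i$ and $i'$, with $x_i = x_{i'} = x$ and labels $W x + v / M_{2, ii}$ and $W x - v / M_{2, i'i'}$. Give all remaining points the label $W x_i$. The normal equations show that $\whW = W$, and the conditions hold.

(c) Since $\mathcal{B}$ has non-empty interior, polarization shows that the span of \eqref{eq::span} contains $\partial Z[Z']$ for all linear combinations $Z, Z'$ of the fields $\nabla \ell_i$. A vector orthogonal to this span is orthogonal to the gradients, so it equals $\Omega \theta$ for a generator $\Omega$ of the block symmetries. On a given block, $\Omega$ acts by $(U, V) \mapsto (S U, - S\tran V)$. Differentiating the identity $\ip{Z(\theta), \Omega \theta} = 0$ in direction $Z'$ gives
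\begin{align*}
  \ip{Z, \Omega Z'} = - \ip{\partial Z[Z'], \Omega \theta} = 0
\end{align*}
for all vectors $Z, Z'$ normal to the orbit at $\theta$. Choose a unit vector $x$ with $U x = 0$. The vectors whose only non-zero component is $v x\tran$ or $v' x\tran$ in the position of $U$ are normal to the orbit. Hence $v\tran S v' = 0$ for all $v$ and $v'$, and so $\Omega = 0$.

\section{Auxiliary Results}

This appendix records standard tools in the form in which we use them.

\subsection{Words and Densities}

Consider the free associative algebra on $\xi_1, \ldots, \xi_q$, truncated above a fixed degree. Let $\frn = \bigoplus_j \frn_j$ be the graded Lie algebra generated by all positive powers $\xi_i^l$. Then $\exp(\frn)$ is a Lie group that contains each $1 + t \xi_i$.

\begin{lemma}
  \label{lem::word}
  There is a word $i_1, \ldots, i_m$ such that, for $\Psi(t) = (1 + t_1 \xi_{i_1}) \cdots (1 + t_m \xi_{i_m})$, the polynomial map $\log \Psi : \R^m \to \frn$ is a submersion almost everywhere.
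\end{lemma}

\begin{proof}
  Choose a word and a point $t$ for which the range $\frm \subset \frn$ of $\Psi(t)\inv \partial \Psi(t)$ has maximal dimension. Append further factors with product $g$, followed by $1 + t' \xi_i$. The dimension cannot increase, so $g \xi_i (1 + t' \xi_i)\inv g\inv \in \frm$. Comparing powers of $t'$ gives $g \xi_i^l g\inv \in \frm$ for all $g$, $i$, and $l$.

  The span of these elements is invariant under conjugation by $1 + t' \xi_i$. This operator is unipotent, so the span is also invariant under its logarithm $[\log(1 + t' \xi_i), \cdot\,]$, and hence under each $[\xi_i^l, \cdot\,]$. Since the span contains the generators, $\frm = \frn$. A polynomial map that is a submersion at one point is a submersion almost everywhere.
\end{proof}

\begin{lemma}
  \label{lem::density}
  Suppose $z(t, \omega)$ and its $t$-derivative are jointly continuous, and $z(\cdot, \omega^0)$ is a submersion at an interior point of $\mathcal{I}^m$. Then there are $c > 0$ and a ball such that, for all $\omega$ near $\omega^0$ and $t$ uniform on $\mathcal{I}^m$, the law of $z(t, \omega)$ dominates $c$ times Lebesgue measure on that ball.
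\end{lemma}

\begin{proof}
  Append coordinates of $t$ to $z$ to obtain a map with invertible derivative at the given point. By the inverse function theorem with parameters, for all $\omega$ near $\omega^0$ it maps a neighborhood of this point diffeomorphically onto a set containing a fixed product of two balls. Its Jacobian is bounded above. Change variables and integrate out the appended coordinates.
\end{proof}

\subsection{Exit Times and Limits}

The next lemma is a version of Hajek's drift bound \cite{Haj82}.

\begin{lemma}
  \label{lem::exit}
  Let $S_k$, $k \geq k_0$, be adapted with $S_{k_0} \leq z / 2$, where $z > 0$. Let $\tau$ be a stopping time, and let $b_k > 0$ be non-increasing with $C b_k \leq z / 4$. Suppose that for $k < \tau$ we have $\lvert S_{k + 1} - S_k \rvert \leq C b_k$, and $\E[S_{k + 1} - S_k \mid \calF_k] \leq - c b_k$ whenever $S_k \geq z / 2$. Then, for some $c' > 0$ depending only on $c$, $C$, and $z$,
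  \begin{align*}
    \bbP\big(S_j > z \text{ for some } j \leq k \wedge \tau\big) \leq \sum_{i = k_0}^k e^{- c' / b_i}.
  \end{align*}
\end{lemma}

\begin{proof}
  Before first exceeding $z$, the process passes through a final stretch at or above $z / 2$, which begins at some time $i$ with $S_i \leq 3 z / 4$. Fix $i$ and put $\lambda = \min\{c / C^2, 1 / C\} / b_i$. Since $e^x \leq 1 + x + x^2$ for $\lvert x \rvert \leq 1$, the process $e^{\lambda S_j}$, $j \geq i$, is a supermartingale until $\tau$ or until $S_j < z / 2$. The maximal inequality bounds the probability of such a stretch by $e^{- \lambda z / 4}$. Now sum over $i$.
\end{proof}

\begin{lemma}
  \label{lem::as}
  If the running averages of an almost surely bounded sequence have second moments $O(k^{- c})$, then they converge to zero almost surely.
\end{lemma}

\begin{proof}
  Apply the Borel--Cantelli lemma along $k = i^l$ with $l c > 1$. The ratio of consecutive such indices tends to one, so boundedness extends the convergence to all $k$.
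\end{proof}

The last result is quoted from \cite{Fal83}, see also \cite{Kat91}. It is only used for Theorem \ref{thm::memory}.

\begin{lemma}
  \label{lem::limit}
  Suppose a smooth vector field on an open subset of Euclidean space vanishes on a submanifold $\Gamma$. Assume that at each point of $\Gamma$, the number of eigenvalues of its derivative with negative real part equals the codimension of $\Gamma$. Then the set of points whose trajectories converge to a point of $\Gamma$ is open, and the limit is a smooth function on this set.
\end{lemma}

\end{document}
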